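# Well-Conditioned Weighted Analytic Centers for Self-Scaled Conic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hauser proved that the target map of a congruent square-root field is a diffeomorphism from the primal-dual strictly feasible domain onto the cone of weights, provided that its Jacobian is nonsingular everywhere. We give an unconditional and quantitative form of this theorem. For every strictly feasible primal-dual pair over a symmetric cone, and every $\nu$-self-scaled barrier, we construct an analytic congruent square-root field whose target map is such a diffeomorphism. At a weight of condition number $\kappa$, the map and its inverse distort the local norms by a factor of at most $75\,\nu\kappa^{7/2}(1+\ln(\nu\kappa))$. The bound does not involve the problem data, but the field does, through the central path. This dependence is unavoidable among fields definable by algebraic operations, exponentials and logarithms. If such a field is fixed in advance, its inverse Jacobian can have a data-free bound only on a certain convex cone of weights, which contains all weights only in the case of linear programming.

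**Key words.** symmetric cones, self-scaled barriers, square-root fields, target maps, weighted analytic centers, conditioning.

**AMS subject classification.** Primary: 90C25, 90C51. Secondary: 90C22, 17C20.

## 1 Introduction

Target-following methods for linear programming [9] use the products $x_is_i$ as coordinates on the primal-dual strictly feasible domain. These coordinates are global, and their conditioning does not depend on the problem data. In this article we construct coordinates with both properties for self-scaled conic programming [15].

Let $K$ be a symmetric cone in a Euclidean space $E$, identified with its dual, and let $F$ be a $\nu$-self-scaled barrier on its interior $K^\circ$. An *instance* consists of a subspace $\mathcal L\subset E$ and points $x_0,s_0\in K^\circ$. It defines the strictly feasible pair

$$\text{(P)}\ \ \inf\{\langle x,s_0\rangle: x\in(x_0+\mathcal L)\cap K\},\qquad \text{(D)}\ \ \inf\{\langle x_0,s\rangle: s\in(s_0+\mathcal L^\perp)\cap K\}.$$

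Let $\mathcal F^\circ$ be the set of strictly feasible points $z=(x,s)$, and let $Z=\mathcal L\times\mathcal L^\perp$. We measure directions $d=(d_x,d_s)$ in the local norms of the barrier:

$$\|a\|_x^2=\langle F''(x)a,a\rangle,\qquad \|d\|_z^2=\|d_x\|_x^2+\|d_s\|_s^2 .$$

In linear programming, the map $\gamma(z)=(x_1s_1,\dots,x_ns_n)$ is a diffeomorphism $\mathcal F^\circ\to K^\circ$. With $v=\gamma(z)$ and $\kappa=\max v_i/\min v_i$, the orthogonality of $d_x$ and $d_s$ gives

$$\kappa^{-1/2}\|d\|_z\le\|\gamma'(z)d\|_v\le\sqrt2\,\|d\|_z\qquad(d\in Z).\tag{1.1}$$

Hauser [6] defined target maps on symmetric cones by means of square-root fields. His main result, [6, Theorem 5.3], says that the target map of a congruent field is a diffeomorphism onto the open cone of weights if the field is *regular* for the instance, that is, if $\gamma'$ is nonsingular throughout $\mathcal F^\circ$. It supplies neither a regular field nor an estimate like (1.1).

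Several other notions of weighted centers are known. The equation $XS+SX=2W$ of Monteiro-Pang [12] admits every positive definite weight, but its solutions cover in general only part of $\mathcal F^\circ$; see [1] for Jordan algebras and [11] for recent work. Sturm-Zhang [16] proved existence for their V-space centers. Monteiro-Tsuchiya [13] and Monteiro-Zanjácomo [14] treated $X^{1/2}SX^{1/2}$ and related maps for weights in a conic neighborhood of the identity. The closest results to ours are those of Chua [2, 3], whose centers are unique and fill $\mathcal F^\circ$, and of Hauser [7], who derived a data-dependent transformation from the Nesterov-Todd flow. We know of no earlier map on general symmetric cones with a data-free bound like (1.1) at all weights.

Our main result, Theorem 4.1, gives for each instance a regular field such that

$$\Gamma^{-1}\|d\|_z\le\|\gamma'(z)d\|_v\le\Gamma\,\|d\|_z,\qquad \Gamma=75\,\nu\,\kappa^{7/2}\big(1+\ln(\nu\kappa)\big),\tag{1.2}$$

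for all $z\in\mathcal F^\circ$ and $d\in Z$. Here $\kappa$ is the condition number of $v=\gamma(z)$.

The construction in Section 3 combines two ideas. The first is Chua's: factor $x$ triangularly with respect to the eigenvectors of the weight. We replace triangularity by an analytic condition that imitates it where the eigenvalues are well separated. The second is to perform the factorization relative to the central point with the same duality gap. Evaluating our map thus requires that central point, so the result concerns the geometry of $\mathcal F^\circ$ and is not a new algorithm.

Section 5 shows why the data have to enter. Among tame fields, a class that includes all semialgebraic ones, we determine exactly the weights at which one field can satisfy a lower bound as in (1.2) for all instances. They form a convex cone, which is smaller than $K^\circ$ unless $K$ is an orthant.

We end with some notation. Adjoints are marked by $*$, and $[\cdot,\cdot]$ is the commutator. We write $x\preceq y$ for $y-x\in K$. In terms of the extreme eigenvalues of an element, we put $\kappa(x)=\lambda_{\max}(x)/\lambda_{\min}(x)$ and $\omega(y)=\frac12(\lambda_{\max}(y)-\lambda_{\min}(y))$.

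## 2 Prerequisites and further notation

The cone $K$ is the cone of squares of a Euclidean Jordan algebra $(E,\circ)$ with identity $e$ and simple ideals $E_j$. Let $L_a$ denote multiplication by $a$, and let $P(a)=2L_a^2-L_{a^2}$. By Hauser-Güler [8], $F(x)=c_0-\sum_jc_j\ln\det x_j$ with $c_j\ge1$ for each ideal. We use the inner product $\langle a,b\rangle=\sum_jc_j\operatorname{tr}(a_j\circ b_j)$. Then

$$F'(x)=-x^{-1},\qquad F''(x)=P(x)^{-1},\qquad \nu=\langle e,e\rangle,$$

and the dual barrier differs from $F$ by a constant. Every eigenvalue of $y$ is at most $\|y\|$ in modulus, and $\lambda_{\max}(x)\le\langle x,e\rangle$ for $x\in K$.

The following facts are standard [5]. Let $G$ be the identity component of the automorphism group of $K$, with Lie algebra $\mathfrak g$, and let $G_e$ be the stabilizer of $e$.

- $G$ is closed under adjoints. For $g\in G$ we have $P(gx)=gP(x)g^*$ and $(gx)^{-1}=g^{-*}x^{-1}$. In particular $\|ga\|_{gx}=\|a\|_x$.
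- $G_e$ consists of orthogonal Jordan automorphisms. The polar decomposition of $g\in G$ is $g=\exp(L_y)Q$ with $Q\in G_e$ and $\exp y=ge$. Moreover $\exp L_y=P(\exp(y/2))$.
- Each element of $\mathfrak g$ preserves the ideals $E_j$ and is uniquely of the form $L_a+D$ with $D$ a derivation. We have $D^*=-D$, $De=0$ and $[D,L_y]=L_{Dy}$, and each $[L_y,L_b]$ is a derivation.
- If $y$ has eigenvalues $y_i$, then $L_y$ acts on the Peirce spaces of $y$ by the scalars $(y_i+y_k)/2$.

Inversion reverses the order on $K^\circ$. Hence $\ln x=\int_0^\infty\big((1+t)^{-1}e-(x+te)^{-1}\big)dt$ preserves it.

**Definition 2.1 (Hauser).** Let $V$ be a Euclidean space of the same dimension as $E$, and let $w$ denote the scaling point, $P(w)s=x$. A *square-root field* is a pair of continuously differentiable maps $X,S:K^\circ\times K^\circ\to\mathrm{Lin}(E,V)$ such that

$$X^*X=P(x),\quad S^*S=P(s),\quad S=XP(w)^{-1},\quad Xx^{-1}=Ss^{-1}=e_V$$

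for a fixed $e_V\in V$. It is *congruent* if the cone $X(x,s)K$ is constant. Its *target map* is $\gamma(x,s)=X(x,s)s$.

Put $\Delta_y=L_{y^2}-L_y^2$. This operator acts on the Peirce spaces by $(y_i-y_k)^2/4$, so its spectrum lies in $[0,\omega(y)^2]$. Directly from the definitions,

$$[L_y,L_b]y=-\Delta_yb,\qquad [L_y,[L_y,L_b]]=L_{\Delta_yb}.\tag{2.1}$$

Part iii) of the next lemma extends a matrix inequality used in [13].

**Lemma 2.2.** *There is a Euclidean norm on $\mathfrak g$, with $\|L_a+D\|^2=\|a\|^2+\|D\|^2$, such that*

*i) $\|Dy\|\le\omega(y)\|D\|$ and $\|[L_y,L_b]\|^2=\langle b,\Delta_yb\rangle$;*

*ii) conjugation by $g\in G$ or by $g^{-1}$ increases norms by a factor of at most $\kappa(ge)^{1/2}$;*

*iii) if $L_a+D$ has real spectrum, then $\|D\|\le\|a\|$.*

*Proof.* Consider a simple ideal of rank $r$ whose off-diagonal Peirce spaces have dimension $m$, with $m=0$ if $r=1$. Summing the squared eigenvalues of $L_a$ on it gives

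$$\operatorname{Tr}L_a^2=\beta\operatorname{tr}a^2+\tfrac m4(\operatorname{tr}a)^2,\qquad \beta=1+\tfrac m4(r-2).\tag{2.2}$$

Define $\|D\|^2=-\sum_j(c_j/\beta_j)\operatorname{Tr}\big((D|_{E_j})^2\big)$. The resulting norm on $\mathfrak g$ is invariant under conjugation by $G_e$. On each ideal $\operatorname{tr}(Dy)=0$, so polarizing (2.2) yields

$$\operatorname{Tr}(D[L_y,L_b])=\operatorname{Tr}(L_{Dy}L_b)=\beta\operatorname{tr}(Dy\circ b).$$

Therefore $\langle D,[L_y,L_b]\rangle=-\langle Dy,b\rangle=\langle[L_y,D],L_b\rangle$. Thus $[L_y,\cdot\,]$ is self-adjoint on $\mathfrak g$. It exchanges multiplications and derivations, and by (2.1) its square acts on multiplications as $\Delta_y$. Its norm is therefore at most $\omega(y)$, and i) follows. So does ii), because $g=\exp(L_y)Q$ with $\exp\omega(y)=\kappa(ge)^{1/2}$.

For iii), work on one ideal and subtract a multiple of the identity to make $a$ traceless. This keeps the spectrum real and does not increase $\|a\|$. Then $0\le\operatorname{Tr}\big((L_a+D)^2\big)=\beta\operatorname{tr}a^2+\operatorname{Tr}D^2$. Multiply by $c_j/\beta_j$ and sum over the ideals. □

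Functions of $\Delta_y$ will be extended to the eigenvalue $0$ by continuity. Put

$$\Theta_y=\Delta_y^{-1/2}\tanh\big(\tfrac12\Delta_y^{1/2}\big),\qquad N_y(a)=-[L_y,L_{\Theta_ya}].$$

The spectrum of $\Theta_y$ lies in $(0,\frac12]$.

**Lemma 2.3.** *Let $y\in E$ and $W=\exp L_y$.*

*i) The derivative of $y\mapsto\exp L_y$ in the direction $\eta$ is $WL_b+L_bW$, where $b=\Theta_y\eta$.*

*ii) If $A=L_a+D$ and $WA$ is self-adjoint, then $A$ has real spectrum and $D=N_y(a)$.*

*iii) For all $a\in E$, $\|N_y(a)\|\le\|a\|$ and $\langle a,N_y(a)y\rangle\ge0$.*

*Proof.* Write $T=\Delta_y^{1/2}$. By (2.1) and the exponential series,

$$W^tL_bW^{-t}=L_{\cosh(tT)b}+[L_y,L_{T^{-1}\sinh(tT)b}].\tag{2.3}$$

i) The derivative is $\int_0^1W^tL_\eta W^{1-t}dt$. Multiplied by $W^{-1/2}$ on both sides, it becomes multiplication by $2T^{-1}\sinh(T/2)\eta$. The same operation turns $WL_b+L_bW$ into multiplication by $2\cosh(T/2)b$. These agree for $b=\Theta_y\eta$.

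ii) The operator $W^{1/2}AW^{-1/2}$ is a self-adjoint element of $\mathfrak g$, so it equals some $L_b$. Apply (2.3) with $t=-\frac12$.

iii) Lemma 2.2 i) gives $\|N_y(a)\|=\|\tanh(T/2)a\|$, and (2.1) gives $N_y(a)y=T\tanh(T/2)a$. □

## 3 Target maps adapted to the central path

Every smooth factorization of $x$ yields a target map. A dot will denote the derivative at $z$ in a direction $d$.

**Lemma 3.1.** *Let $g:K^\circ\times K^\circ\to G$ be analytic, with $g(x,s)e=x$. Then $X=g^*$ and $S=g^*P(w)^{-1}$ form a congruent square-root field with $V=E$, $e_V=e$ and $XK=K$. Put $v=\gamma(z)=g^*s$ and $B=g^{-1}\dot g=L_a+D$. Then*

$$\langle v,e\rangle=\langle x,s\rangle,\qquad s\succeq\lambda_{\min}(v)\,x^{-1},\tag{3.1}$$

$$\|a\|=\|d_x\|_x,\qquad \dot v=a\circ v-Dv+g^*d_s,\tag{3.2}$$

$$\big|\,\|\dot v\|_v-\|d_s\|_s\big|\le\kappa(v)^{1/2}\|B\|.\tag{3.3}$$

*If $\langle d_x,d_s\rangle=0$, then also*

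$$\langle a,\dot v\rangle=\langle Be,B^*v\rangle=\langle a,a\circ v-Dv\rangle.\tag{3.4}$$

*Proof.* We have $gg^*=P(x)$ and $g^*x^{-1}=e$. Together with $P(s)=P(w)^{-1}P(x)P(w)^{-1}$ and $x^{-1}=P(w)^{-1}s^{-1}$, this verifies Definition 2.1 and (3.1).

Differentiating $ge=x$ and $v=g^*s$ gives $d_x=ga$ and $\dot v=B^*v+g^*d_s$. This proves (3.2) and (3.4). Finally, $\|g^*d_s\|_v=\|d_s\|_s$, and by Lemma 2.2 ii)

$$\|B^*v\|_v=\|P(v^{1/2})^{-1}B^*P(v^{1/2})e\|\le\kappa(v)^{1/2}\|B\|.$$

This proves (3.3). □

Now fix an instance. Its central path $(x_\mu,\mu x_\mu^{-1})\in\mathcal F^\circ$ exists for all $\mu>0$ and is analytic by the implicit function theorem. The orthogonality of its primal and dual velocities reads $\mu\|x_\mu'\|_{x_\mu}^2=\langle x_\mu',x_\mu^{-1}\rangle$, so $\|x'_\mu\|_{x_\mu}\le\sqrt\nu/\mu$. Put $h_\mu=P(x_\mu^{1/2})$. Since $h_\mu'$ is self-adjoint, Lemma 2.3 ii) and iii) give

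$$h_\mu e=x_\mu,\qquad \|h_\mu^{-1}h_\mu'\|\le\sqrt{2\nu}/\mu.\tag{3.5}$$

For $v\in K^\circ$ define the analytic functions

$$\mu(v)=\frac{\langle v,e\rangle}{\nu},\qquad \psi(v)=\langle v^{-\nu},e\rangle^{1/\nu},\qquad \tau=\psi\cdot\big(1+\ln(\nu^2\mu\psi)\big),\qquad W(v)=\exp\big(-\tau(v)L_v\big).$$

Note that $W(Qv)=QW(v)Q^*$ for $Q\in G_e$. From now on we abbreviate

$$\lambda=\lambda_{\min}(v),\qquad\kappa=\kappa(v),\qquad\ell=1+\ln(\nu\kappa).$$

We have $\lambda\le\mu\le\kappa\lambda$ and $1\le\lambda\psi\le\nu^{1/\nu}\le\frac32$. The logarithmic derivatives of $\mu$ and $\psi$ in a direction $\eta$ are $\langle\eta,e\rangle/\langle v,e\rangle$ and $-\langle v^{-\nu-1},\eta\rangle/\langle v^{-\nu},e\rangle$. Both are at most $\|\eta\|/\lambda$ in modulus. Since $\psi\le\tau$, we obtain

$$\ln(\nu^2\mu/\lambda)\le\tau\lambda\le3\ell,\qquad |\tau'(v)[\eta]|\le3\tau\|\eta\|/\lambda.\tag{3.6}$$

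**Proposition 3.2.** *Let $x,s\in K^\circ$ and $h=h_\mu$, where $\mu=\langle x,s\rangle/\nu$. There is exactly one $g\in G$ such that $ge=x$ and*

$$\Pi:=W(g^*s)\,h^{-1}g\quad\text{is self-adjoint and positive definite.}\tag{3.7}$$

*It depends analytically on $(x,s)$.*

*Proof.* Put $\hat x=h^{-1}x$, $p=P(\hat x^{1/2})$ and $\hat v=ph^*s$. The solutions of $ge=x$ are $g=hpQ$ with $Q\in G_e$. For these, $g^*s=Q^*\hat v$ and

$$\Pi=Q^*W(\hat v)QpQ=(pQ)^*\big(p^{-1}W(\hat v)Q\big)(pQ).$$

So (3.7) holds exactly when $Q^{-1}$ is the orthogonal polar factor of $p^{-1}W(\hat v)\in G$. That factor is unique, lies in $G_e$ and depends analytically on the operator. □

**Definition 3.3.** The square-root field that Lemma 3.1 associates with this $g$ is the *adapted field* of the instance.

In linear programming $G_e$ is trivial, and we recover the classical target map. In the next two lemmas $z\in\mathcal F^\circ$, $v=\gamma(z)$, $\hat g=h^{-1}g$ and $\hat x=\hat ge$. We define $q\in E$ by $\Pi=\exp L_q$.

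**Lemma 3.4.** *i) $\kappa(\hat x)\le\nu^2\mu/\lambda$.*

*ii) $\langle a,\,a\circ v-N_q(a)v\rangle\ge\frac\lambda2\|a\|^2$ for all $a\in E$.*

*Proof.* i) Let $\hat s=h^*s$. Both $z$ and the central point are feasible, so $\langle\hat x-e,\hat s-\mu e\rangle=0$. Since $\langle\hat x,\hat s\rangle=\nu\mu$, this says $\mu\langle\hat x,e\rangle+\langle\hat s,e\rangle=2\nu\mu$. By the arithmetic-geometric mean inequality,

$$\lambda_{\max}(\hat x)\,\lambda_{\max}(\hat s)\le\nu^2\mu .$$

By (3.1), $\hat s\succeq\lambda\hat x^{-1}$, whence $\lambda_{\max}(\hat s)\ge\lambda/\lambda_{\min}(\hat x)$. This proves i).

ii) We have $\exp q=\Pi e=W(v)\hat x$ and $W(v)e=\exp(-\tau v)$. Since $W(v)$ preserves the order,

$$\lambda_{\min}(\hat x)\exp(-\tau v)\preceq\exp q\preceq\lambda_{\max}(\hat x)\exp(-\tau v).$$

Taking logarithms and using i) and (3.6), we get $\omega(q+\tau v)\le\frac12\ln\kappa(\hat x)\le\frac12\tau\lambda$. Lemmas 2.2 i) and 2.3 iii) now give

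$$\tau\langle a,N_q(a)v\rangle=\langle a,N_q(a)(q+\tau v)\rangle-\langle a,N_q(a)q\rangle\le\tfrac12\tau\lambda\|a\|^2 .$$

It remains to note that $\langle a,a\circ v\rangle\ge\lambda\|a\|^2$. □

The operator $W=W(v)$ may be exponentially ill-conditioned. We keep its size out of the estimates by writing its variations multiplicatively, as in the relative perturbation theory of the polar factor [10].

**Lemma 3.5.** *Let $H=h^{-1}\dot h$, and suppose that $\dot W=WA_1+A_2^*W$ with $A_1,A_2\in\mathfrak g$. Then $\Pi A$ is self-adjoint, where*

$$A=B+\hat g^{-1}(A_1-H)\hat g-A_2 .$$

*Proof.* Differentiating $\Pi=Wh^{-1}g$ gives

$$\dot\Pi=\dot W\hat g-WH\hat g+\Pi B=\Pi A+(\Pi A_2+A_2^*\Pi).$$

Both $\dot\Pi$ and the last bracket are self-adjoint. □

## 4 Weighted analytic centers

**Theorem 4.1.** *Let $K$ be a symmetric cone with a $\nu$-self-scaled barrier. For every instance, the adapted field is analytic, congruent and regular for that instance, and its target map $\gamma:\mathcal F^\circ\to K^\circ$ is an analytic diffeomorphism. For all $z\in\mathcal F^\circ$ and $d\in Z$, with $v=\gamma(z)$, $\kappa=\kappa(v)$ and $\ell=1+\ln(\nu\kappa)$,*

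*i) $\|d\|_z\le75\,\nu\kappa^{7/2}\ell\;\|\gamma'(z)d\|_v$;*

*ii) $\|\gamma'(z)d\|_v\le32\,\nu\kappa^{5/2}\ell\;\|d\|_z$.*

*Proof.* We use the notation of Section 3, and put $\Lambda=\nu\kappa\ell$ and $R=\kappa(\hat x)^{1/2}$. By Lemma 3.4 i), $1\le R\le\nu\kappa$. By Lemma 2.2 ii), conjugation by $\hat g^{\pm1}$ increases norms by at most the factor $R$.

We begin with an estimate common to both parts. Let $\eta\in E$ satisfy $\langle\eta,e\rangle=\langle\dot v,e\rangle$, and put $\varepsilon=\|\eta\|/\lambda$. By Lemma 2.3 i),

$$W'(v)[\eta]=WL_b+L_bW-L_fW,\qquad b=-\tau\,\Theta_{-\tau v}\,\eta,\qquad f=\tau'(v)[\eta]\,v,\tag{4.1}$$

and $L_f$ commutes with $W$. From (3.6) and $\|v\|\le\sqrt\nu\kappa\lambda$ we get $\|b\|\le\frac32\ell\varepsilon$ and $\|f\|\le9\sqrt\nu\kappa\ell\varepsilon$. Also $|\dot\mu|=|\langle\eta,e\rangle|/\nu\le\|\eta\|/\sqrt\nu$, so (3.5) gives $\|H\|\le\sqrt2\,\varepsilon$. Hence

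$$R\,(\|b\|+\|H\|)+\|b\|+\|f\|\le14\Lambda\varepsilon.\tag{4.2}$$

i) Take $\eta=\dot v$, so that $\varepsilon\le\kappa\|\dot v\|_v$. By (4.1), Lemma 3.5 applies with $A_1=L_b$ and $A_2=L_{b-f}$. Thus $\Pi(B+C)$ is self-adjoint, where

$$C=\hat g^{-1}(L_b-H)\hat g-L_{b-f},\qquad\|C\|\le14\Lambda\varepsilon .$$

Write $C=L_c+D_C$. Lemma 2.3 ii) gives $D+D_C=N_q(a+c)$. Therefore $D=N_q(a)+D_1$ with

$$\|D_1\|\le\|c\|+\|D_C\|\le\sqrt2\,\|C\|\le20\Lambda\varepsilon .$$

By Lemma 3.4 ii), identity (3.4) and Lemma 2.2 i),

$$\tfrac\lambda2\|a\|^2\le\langle a,\dot v\rangle+\langle a,D_1v\rangle\le\|a\|\Big(\lambda\varepsilon+\tfrac{\kappa\lambda}2\|D_1\|\Big).$$

So $\|a\|\le22\kappa\Lambda\varepsilon$, and $\|B\|\le\sqrt2\|a\|+\|D_1\|\le52\kappa\Lambda\varepsilon$. Finally, (3.2) and (3.3) give

$$\|d\|_z\le\|a\|+\|\dot v\|_v+\kappa^{1/2}\|B\|\le75\,\kappa^{5/2}\Lambda\,\|\dot v\|_v .$$

ii) Take $\eta=\dot v+Dv=a\circ v+g^*d_s$, which is allowed because $\langle Dv,e\rangle=0$. Then

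$$\varepsilon\le\kappa(\|a\|+\|d_s\|_s)\le\sqrt2\,\kappa\|d\|_z .$$

Differentiating $W(Qv)=QW(v)Q^*$ gives $W'(v)[Dv]=DW-WD$. With (4.1) this yields

$$\dot W=W(L_{b-f}+D)+(L_b+D)^*W .$$

By Lemmas 3.5 and 2.3 ii), the operator $L_{a-b}+\hat g^{-1}(D+L_{b-f}-H)\hat g$ has real spectrum. So has its conjugate $D+C$, where now

$$C=\hat gL_{a-b}\hat g^{-1}+L_{b-f}-H,\qquad \|C\|\le R\|a\|+14\Lambda\varepsilon\le21\kappa\Lambda\|d\|_z .$$

Write $C=L_c+D_C$ again. Lemma 2.2 iii) gives $\|D+D_C\|\le\|c\|$, so $\|D\|\le\sqrt2\|C\|$ and $\|B\|\le31\kappa\Lambda\|d\|_z$. By (3.3), $\|\dot v\|_v\le32\kappa^{3/2}\Lambda\|d\|_z$.

Since $\dim Z=\dim E$, part i) shows that the field is regular. Bijectivity now follows from [6, Theorem 5.3]; we include a short argument. Let $\gamma(z)$ range over a compact subset of $K^\circ$. By (3.1) and the identity

$$\langle x,s_0\rangle+\langle x_0,s\rangle=\langle x,s\rangle+\langle x_0,s_0\rangle,$$

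$x$ and $s$ stay bounded. So do $x^{-1}\preceq s/\lambda$ and $s^{-1}\preceq x/\lambda$. Hence $\gamma$ is a proper local diffeomorphism, and therefore a covering map. As $\mathcal F^\circ$ and $K^\circ$ are convex, it is bijective. Its inverse is analytic by the inverse function theorem. □

Thus every weight has exactly one center, every strictly feasible point is a center, and the target direction exists at every point and for every target. The theorem also compares different instances.

**Corollary 4.2.** *For any two instances over $K$ there is an analytic diffeomorphism between their strictly feasible domains that preserves the duality gap and the eigenvalues of $P(x^{1/2})s$. It and its inverse increase local norms by at most the factor $\Gamma^2$, with $\Gamma$ as in (1.2).*

*Proof.* Take $\gamma_2^{-1}\circ\gamma_1$. Since $g=P(x^{1/2})Q$ with $Q\in G_e$, the element $g^*s$ has the eigenvalues of $P(x^{1/2})s$. The remaining claims follow from (3.1) and Theorem 4.1. □

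## 5 Some remarks concerning fields that ignore the data

Call a pair $(x,s)$ *of type $v$* if it equals $(ge,g^{-*}v)$ for some $g\in G$. Equivalently, $P(x^{1/2})s\in G_ev$. For a fixed square-root field with target map $\gamma$, put

$$\sigma_\gamma(v)=\inf\frac{\|\gamma'(z)d\|}{\|d\|_z}.$$

The infimum runs over all instances, all $z\in\mathcal F^\circ$ of type $v$ and all nonzero $d\in Z$. So $\sigma_\gamma(v)>0$ means that the inverse Jacobian has a data-free bound at the points of type $v$.

**Definition 5.1.** A square-root field is *tame* if the graph of its target map is definable in the ordered real field with exponentiation. That is, the graph is described by a first-order formula in real constants, $+$, $\cdot$, $<$ and the real function $\exp$.

Fields built from square roots, Cholesky factors, polar factors and scaling points are semialgebraic, hence tame. The adapted field of any one instance is tame too, by the formula in the proof of Proposition 3.2. We need one fact: every definable function $\mathbb R\to\mathbb R$ is monotone on some interval $(t_0,\infty)$. This follows from Wilkie's theorem that the real exponential field is o-minimal [17] and from the monotonicity theorem [4, Chapter 3].

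Define

$$\mathcal R=\{v\in K^\circ:\ \langle Be,B^*v\rangle>0\text{ for every nonzero }B\in\mathfrak g\text{ with real spectrum}\}.$$

This is a $G_e$-invariant convex cone. It is open, because the elements of norm one with real spectrum form a compact subset of $\mathfrak g$.

**Theorem 5.2.** *Let $v\in K^\circ$.*

*i) If $v\in\mathcal R$, then $\sigma_\gamma(v)>0$ for the tame field $X=P(x^{1/2})$.*

*ii) If $v\notin\mathcal R$, then $\sigma_\gamma(v)=0$ for every tame square-root field, congruent or not.*

*Proof.* i) By compactness there is $\delta>0$ such that $\langle Be,B^*\tilde v\rangle\ge\delta\|B\|^2$ for all $\tilde v\in G_ev$ and all $B$ with real spectrum. For $g=P(x^{1/2})$, the operator $B=g^{-1}\dot g$ has real spectrum by Lemma 2.3 ii). At a point of type $v$, (3.4) therefore gives $\|B\|\le\|\gamma'(z)d\|/\delta$. Now (3.2) and (3.3) bound $\|d\|_z$ by a multiple of $\|\gamma'(z)d\|$ that depends only on $v$.

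ii) Choose $B\ne0$ with real spectrum and $\langle Be,B^*v\rangle\le0$. It is not a multiple of the identity $I$. Replacing $B$ by $B+\alpha I$ makes the inner product positive for large $\alpha$, so by continuity we may assume $\langle Be,B^*v\rangle=0$. By Lemma 2.2 iii), $Be\neq0$. Consider the curve

$$z_t=(x_t,s_t)=\big(\exp(tB)e,\ \exp(-tB^*)v\big).$$

Its points are of type $v$, and

$$\langle x_t',s_t'\rangle=-\langle Be,B^*v\rangle=0,\qquad\|z_t'\|_{z_t}\ge\|Be\|>0 .$$

For each $t$, the instance with base point $z_t$ and subspace $\mathcal L=\mathbb Rx_t'$ has $z_t'\in Z$. Hence

$$\Big\|\frac d{dt}\gamma(z_t)\Big\|\ge\sigma_\gamma(v)\,\|Be\|\qquad\text{for all }t.\tag{5.1}$$

On the other hand, $\|\gamma(z_t)\|^2=\langle P(x_t)s_t,s_t\rangle=\|v\|^2$ is constant. Since $B$ has real spectrum, the entries of $\exp(tB)$ are linear combinations of functions $t^k\exp(\alpha t)$ with $\alpha$ real. Each coordinate of $\gamma(z_t)$ is therefore definable, and so is bounded and eventually monotone. It follows that the curve $\gamma(z_t)$, $t\ge0$, has finite length. By (5.1), $\sigma_\gamma(v)=0$. □

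The cone $\mathcal R$ is the product of the corresponding cones of the irreducible factors of $K$, and a half-line factor imposes no restriction. The other factors are covered by the next result.

**Proposition 5.3.** *Let $K$ be irreducible of rank $r\ge2$. Then*

$$\{v\in K^\circ:\kappa(v)<9\}\subset\mathcal R\subset\{v\in K^\circ:\kappa(v)<7+4\sqrt3\}.$$

*If $r=2$, the second inclusion is an equality. If $r\ge3$, the constant $9$ cannot be increased.*

*Proof.* We may use the trace inner product. Let $u=v^{1/2}$ have eigenvalues $u_1\ge\dots\ge u_r$. Write $P(u^{1/2})BP(u^{1/2})^{-1}=A=L_a+D$. Then

$$\langle Be,B^*v\rangle=\langle Au,A^*u\rangle=\|a\circ u\|^2-\|Du\|^2 .$$

So $v\in\mathcal R$ if and only if $\|Du\|<\|a\circ u\|$ for every nonzero $A$ with real spectrum.

For such $A$, Lemma 2.2 gives $a\ne0$ and $\|Du\|\le\frac12(u_1-u_r)\|a_0\|$, where $a_0$ is the traceless part of $a$. Since $\|a\circ u\|\ge u_r\|a\|$, the first inclusion follows. For $r=2$, minimizing over the trace of $a$ in the Peirce decomposition of $u$ gives

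$$\|a\circ u\|^2\ge\frac{2u_1^2u_2^2}{u_1^2+u_2^2}\,\|a_0\|^2 .$$

In that case $v\in\mathcal R$ as soon as

$$(u_1-u_r)^2(u_1^2+u_r^2)<8u_1^2u_r^2.\tag{5.2}$$

This inequality is equivalent to $u_1/u_r+u_r/u_1<4$, that is, to $\kappa(v)<7+4\sqrt3$.

For the converse statements, suppose that $\Delta_yb=b$ and put $D=[L_y,L_b]$. By (2.1), $M=L_b+D$ satisfies $[L_y,M]=M$, so $M$ is nilpotent. By the classification of simple Euclidean Jordan algebras [5], $u$ lies in a subalgebra isomorphic to the real symmetric $r\times r$ matrices, in which it is $\operatorname{Diag}(u_1,\dots,u_r)$. There

$$\Delta_yb=\tfrac14[y,[y,b]],\qquad Du=\tfrac14[[y,b],u].$$

Let $U_{ik}$ be the matrix with ones in positions $(i,k)$ and $(k,i)$ and zeros elsewhere.

First take $y=U_{1r}$ and $b=U_{11}-U_{rr}$. Then $\Delta_yb=b$ and $\|Du\|^2=\frac12(u_1-u_r)^2$. Since $y^2=b^2$, the operator $L_{b^2}$ commutes with $M$, so $A=M+\alpha L_{b^2}$ has real spectrum for every $\alpha$. The minimum of $\|(b+\alpha b^2)\circ u\|^2$ over $\alpha$ is $4u_1^2u_r^2/(u_1^2+u_r^2)$. Hence (5.2) is necessary for $v\in\mathcal R$ in every rank.

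For $r\ge3$, take $y=2U_{1,r-1}$, $b=U_{r-1,r}$ and $A=M$. Then $\Delta_yb=b$ and

$$Du=\tfrac12(u_r-u_1)U_{1r},\qquad b\circ u=\tfrac12(u_{r-1}+u_r)U_{r-1,r}.$$

These have equal norms for $u=\operatorname{Diag}(3,1,\dots,1)$. So $\mathcal R$ omits a weight of condition number $9$. □

**Corollary 5.4.** *A tame square-root field with $\sigma_\gamma(v)>0$ for all $v\in K^\circ$ exists if and only if $K$ is a product of half-lines.* □

We do not know whether tameness can be dropped from Theorem 5.2, or whether the dependence on $\nu$ can be removed from Theorem 4.1.

## References

[1] X. Chi, M. S. Gowda and J. Tao. The weighted horizontal linear complementarity problem on a Euclidean Jordan algebra. arXiv:1710.03162, 2017.

[2] C. B. Chua. A new notion of weighted centers for semidefinite programming. *SIAM Journal on Optimization*, 16:1092–1109, 2006.

[3] C. B. Chua. Target-following framework for symmetric cone programming. Research report, Nanyang Technological University, 2011.

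[4] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[5] J. Faraut and A. Korányi. *Analysis on Symmetric Cones.* Oxford University Press, 1994.

[6] R. A. Hauser. Target directions for primal-dual interior-point methods for self-scaled conic programming. Report, DAMTP, University of Cambridge, 1999.

[7] R. A. Hauser. The Nesterov-Todd direction and its relation to weighted analytic centers. *Foundations of Computational Mathematics*, 4:1–40, 2004.

[8] R. A. Hauser and O. Güler. Self-scaled barrier functions on symmetric cones and their classification. *Foundations of Computational Mathematics*, 2:121–143, 2002.

[9] B. Jansen, C. Roos, T. Terlaky and J.-P. Vial. Primal-dual target-following algorithms for linear programming. *Annals of Operations Research*, 62, 1996.

[10] R.-C. Li. Relative perturbation bounds for the unitary polar factor. *BIT*, 37:67–75, 1997.

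[11] A. Mohammad-Nezhad, P. Sampourmahani and T. Terlaky. Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080, 2026.

[12] R. D. C. Monteiro and J.-S. Pang. On two interior-point mappings for nonlinear semidefinite complementarity problems. *Mathematics of Operations Research*, 23:39–60, 1998.

[13] R. D. C. Monteiro and T. Tsuchiya. Polynomial convergence of a new family of primal-dual algorithms for semidefinite programming. *SIAM Journal on Optimization*, 9:551–577, 1999.

[14] R. D. C. Monteiro and P. R. Zanjácomo. General interior-point maps and existence of weighted paths for nonlinear semidefinite complementarity problems. *Mathematics of Operations Research*, 25:381–399, 2000.

[15] Yu. E. Nesterov and M. J. Todd. Self-scaled barriers and interior-point methods for convex programming. *Mathematics of Operations Research*, 22:1–42, 1997.

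[16] J. F. Sturm and S. Zhang. On weighted centers for semidefinite programming. Report 9636/A, Econometric Institute, Erasmus University Rotterdam, 1996.

[17] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9:1051–1094, 1996.
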